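# Learning Equilibria from Data with Plain Q-Learning: A Short Proof for Interactive Multi-Agent Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Freihaut, Viano, Cevher, Geist and Ramponi showed that an $\varepsilon$-Nash equilibrium of an unknown discounted zero-sum Markov game can be learned in polynomial time from $\widetilde O(\varepsilon^{-8})$ expert queries, with no concentrability assumption and no best response oracle. We give a short proof of this guarantee through a simpler algorithm. The learner runs greedy Q-learning on the zero reward, starting from the all-ones table, and copies the experts at the states it samples. There are no bonuses, transition estimates, planning steps or no-regret subroutines. The analysis consists of three short lemmas, and its only outside ingredients are Ville's inequality and Hoeffding's lemma. It also lowers the number of expert queries to $\widetilde O\big(|\mathcal S|A_{\max}(1-\gamma)^{-4}\varepsilon^{-2}\big)$.

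## 1 Introduction

In multi-agent imitation learning (MAIL), a learner observes experts who play a Nash equilibrium of a Markov game. Without seeing any rewards, it must produce policies that are hard to exploit. The difficulty is that a deviating opponent can steer the game to states that the experts never visit (Tang et al., 2024). A fixed set of expert trajectories may therefore be insufficient, however large it is.

Freihaut et al. (2025a) showed that interaction with the experts removes this obstacle. Write $S$ for the number of states, $A_{\max}$ for the size of the larger action set, and $H=(1-\gamma)^{-1}$. Their main result, Theorem 4.2, gives a polynomial-time learner whose expected Nash gap is at most $\varepsilon$ after

$$
\widetilde O\!\left(S^4A_{\max}^5H^{12}\varepsilon^{-8}\right) \tag{1}
$$

expert queries. It applies to every game and uses no best response oracle.

Their algorithm, MURMAIL, runs mirror descent and solves a reinforcement learning problem at every step. Two later works reach the rate $\varepsilon^{-2}$ by exploring first and cloning afterwards. As Table 1 shows, all three proofs rest on the regret analysis of an algorithm with confidence bonuses.

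**Table 1.** Interactive MAIL without concentrability or a best response oracle. The two middle bounds are for horizon $H$. In the third, $d$ is the feature dimension ($SA_{\max}$ in the tabular case) and a norm parameter is suppressed.

| Algorithm | Expert queries | The proof relies on |
|---|---|---|
| MURMAIL (Freihaut et al., 2025a) | $\widetilde O(S^4A_{\max}^5H^{12}\varepsilon^{-8})$ | Regret of UCBVI, regret of mirror descent, an unbiased estimator of a squared distance |
| MAIL-WARM (Freihaut et al., 2025b) | $\widetilde O(S^3A_{\max}^3H^{7}\varepsilon^{-2})$ | The coverage theorem of Jin et al. (2020), and through it the regret of EULER |
| LSVI-UCB-ZERO-BC (Viano et al., 2026) | $\widetilde O(d^4H^7\varepsilon^{-2})$ | Regret of LSVI-UCB, analysis of maximum likelihood cloning |
| **Algorithm 1** | $O(S(A_{\max}+\log S)H^4\varepsilon^{-2})$ | Ville's inequality, Hoeffding's lemma |

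Our contributions are the following.

1. We give a short, self-contained proof of the guarantee (1), with a smaller query bound (Theorem 3.1).
2. We show that Q-learning with a constant step size and no bonus does all the exploration that is needed. The argument is one telescoping sum and one second-moment computation (Lemmas B.1 and B.2).
3. The same lemmas cover $n$-player general-sum games at a cost polynomial in $n$ (Appendix C).

## 2 Preliminaries

**Two-player zero-sum Markov game.** The game has a finite state set $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, a discount factor $\gamma\in[0,1)$ and an initial distribution $d_0$. Let $\mathcal U=\mathcal A\times\mathcal B$ and $U=|\mathcal U|$. At state $s$, the joint action $u$ pays $r(s,u)\in[-1,1]$ to the first player, and the next state has law $P(\cdot\mid s,u)$.

Policies are stationary. A pair $\pi=(\mu,\nu)$ plays the product distribution $\pi(s)=\mu(s)\otimes\nu(s)$ on $\mathcal U$. For $f:\mathcal S\to\mathbb R$, write

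$$
Pf(s,u)=\sum_{s'}P(s'\mid s,u)f(s'),\qquad P^\pi f(s)=\mathbb E_{u\sim\pi(s)}Pf(s,u).
$$

The value $V^\pi$ is the expected discounted sum of rewards, and $Q^\pi=r+\gamma PV^\pi$. Both take values in $[-H,H]$. Put $J(\pi)=\langle d_0,V^\pi\rangle$ and

$$
\operatorname{Nash-Gap}(\mu,\nu)=\max_{\mu'}J(\mu',\nu)-\min_{\nu'}J(\mu,\nu').
$$

The occupancy measure is $d^\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(\text{the state at time }h\text{ is }s)$. Telescoping over $h$ gives, for every $f$,

$$
\mathbb E_{s\sim d^\pi}\big[f(s)-\gamma P^\pi f(s)\big]=\langle d_0,f\rangle/H. \tag{2}
$$

We write $y_+=\max(y,0)$ and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1=\max_C\,(p(C)-p'(C))$.

**Interactive multi-agent imitation learning.** The experts $(\mu^E,\nu^E)$ have Nash gap zero. The learner knows neither these policies nor $r$, $P$ or $d_0$. In each round it follows a policy pair $\pi$ of its choice from $d_0$. By stopping at a geometric time and taking one more step, it obtains $s\sim d^\pi$, $u\sim\pi(s)$ and $s'\sim P(\cdot\mid s,u)$. This takes $H$ transitions on average. A query to an expert at a visited state returns an independent draw from that expert's action distribution there. MURMAIL uses the same two operations.

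## 3 Avoiding the best response oracle with plain Q-learning

The learner does not need to know where a best response would go. It is enough to collect $m$ expert actions at each state of a set that no policy pair is likely to leave. Algorithm 1 finds such a set.

> **Algorithm 1: Zero-reward Q-learning with cloning**
>
> **Input:** number of rounds $T$, step size $\alpha\in(0,1]$, query cap $m$.
>
> Set $q_0\equiv1$ on $\mathcal S\times\mathcal U$. Throughout, $v_t(s)=\max_u q_t(s,u)$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Let $\pi_t(s)\in\arg\max_u q_t(s,u)$, with ties broken in a fixed order. This is a pair of deterministic policies.
> 2. Sample $s_t\sim d^{\pi_t}$. If $s_t$ was sampled in fewer than $m$ earlier rounds, query each expert once at $s_t$.
> 3. Play $u_t=\pi_t(s_t)$, observe the next state $s_t'$, and update the single entry
> $$q_{t+1}(s_t,u_t)=(1-\alpha)\,q_t(s_t,u_t)+\alpha\gamma\,v_t(s'_t).$$
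>
> **Return** the empirical distributions $\widehat\mu(s),\widehat\nu(s)$ of the answers at each state $s$, or uniform distributions where there are none.

**Theorem 3.1.** *Let $0<\varepsilon\le2H$, $x=\varepsilon/(24H^2)$ and $L=\log(S\,2^{A_{\max}+1})$. Run Algorithm 1 with*

$$
T=\left\lceil\frac{(SU)^2}{x^4}\right\rceil,\qquad \alpha=\frac{x}{\sqrt T},\qquad m=\left\lceil\frac{L}{8x^2}\right\rceil .
$$

*Then, for every game and every Nash expert pair,*

$$
\mathbb E\big[\operatorname{Nash-Gap}(\widehat\mu,\widehat\nu)\big]\le\varepsilon .
$$

*The algorithm makes at most $2Sm=O\big(S(A_{\max}+\log S)H^4\varepsilon^{-2}\big)$ expert queries and collects $T=O(S^2U^2H^8\varepsilon^{-4})$ trajectories.*

*Proof sketch.* Consider the running minimum $w(s)=\min_{t\le T}v_t(s)$. It is at least $1/2$ at every state sampled fewer than $m$ times, because the steps are small. It is small on average under $d_0$, because the table loses mass at a rate proportional to $\langle d_0,v_t\rangle$ and has only $SU$ to lose. Finally, $\gamma Pw\le w$ holds for all actions up to a small error, because the accumulated noise is of order $\alpha\sqrt T$.

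Under any policy pair, the discounted value of $w$ thus starts near zero and can hardly grow in expectation. So no deviation is likely to reach a rarely sampled state within the effective horizon. At all other states the clones are accurate. Appendix B gives the complete proof.

**Remark 3.1 (Relation to the original theorem).** Theorem 3.1 contains the whole guarantee of Freihaut et al. (2025a, Theorem 4.2). The games, the access model, the class of output policies and the error criterion are the same. Every pair has gap at most $2H$, so the range of $\varepsilon$ is no restriction. Since $H/\varepsilon\ge1/2$, the number of queries and the number of trajectories both lie within (1). Each round costs $O(U)$ arithmetic operations besides its trajectory, so the computation is polynomial. For $\varepsilon\le1$, the query count is also within the $\widetilde O(SA_{\max}^2H^4\varepsilon^{-4})$ that their Theorem 4.1 obtains with a best response oracle.

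The original theorem is phrased in terms of MURMAIL. Replacing that algorithm is part of the simplification, and we make no claim about its iterates.

## 4 Conclusion and Future Directions

An approximate equilibrium can be learned from a queriable expert using only the textbook Q-learning update and empirical frequencies. We mention two limits of the argument.

**Number of trajectories.** Algorithm 1 uses order $\varepsilon^{-4}$ trajectories, most of which involve no expert. This improves on MURMAIL but exceeds the order $\varepsilon^{-2}$ of the two later algorithms, whose guarantees also hold with high probability. We do not know whether an equally short proof attains that rate.

**Function approximation.** The proof uses the fact that an update changes one entry of a table. It does not cover the linear games of Viano et al. (2026).

## Contents of Appendix

Appendix A discusses earlier work, and Appendix B proves Theorem 3.1. Appendix C treats $n$ players. Appendix D states the two classical facts used in the proof.

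## A Related Work

**Multi-agent imitation learning.** The model and the decomposition (4) of the Nash gap come from Freihaut et al. (2025a). The plan of exploring without rewards and then cloning is due to Freihaut et al. (2025b). The closest algorithm to ours is that of Viano et al. (2026), who explore by optimistic value iteration with zero reward and enlarged bonuses. They also obtain the rate $\varepsilon^{-2}$ for discounted games, using the algorithm of Moulin et al. (2025). In both follow-up works an expert controls one player during exploration, so every step costs a query. In Algorithm 1 the learner controls both players, which accounts for the smaller query bound.

**Reward-free exploration.** Zhang et al. (2020) explore by Q-learning with zero reward and confidence bonuses. Kong and Yang (2023) separate cheap exploration from expensive queries in reward learning. Treating a state as known after $m$ visits goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002), and Lemma B.3 is a variant of their simulation arguments.

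**Optimistically initialized Q-learning.** The update is that of Watkins and Dayan (1992). Koenig and Simmons (1993) proved that greedy Q-learning with a suitable initialization reaches a goal in polynomial time in deterministic domains. Even-Dar and Mansour (2001) treated stochastic domains with sufficiently large initial values. The polynomial bounds of Strehl et al. (2006) and Jin et al. (2018) add a bonus to keep the table optimistic.

Using the sum of the table as a potential, as in Lemma B.1, is standard in this literature and also appears in the analysis of MURMAIL. The step we have not seen elsewhere is Lemma B.2, which replaces bonuses and optimism by a quadratic potential for the running minimum.

## B Analysis of Algorithm 1

Each update is a convex combination of numbers in $[0,1]$, so $0\le q_t\le1$. Define

$$
w_t(s)=\min_{0\le j\le t}v_j(s),\qquad w=w_T,\qquad \zeta=\max_{s,u}\big(\gamma Pw(s,u)-w(s)\big)_+ .
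$$

The first two lemmas hold in any Markov decision process with $S$ states and $U$ actions.

**Lemma B.1.** $\ \mathbb E\langle d_0,w\rangle\le HSU/(\alpha T)$.

*Proof.* Since $u_t$ is greedy, round $t$ subtracts $\alpha\big(v_t(s_t)-\gamma v_t(s_t')\big)$ from $\sum_{s,u}q_t(s,u)$. By (2), the mean of this amount given the earlier rounds is $\alpha\langle d_0,v_t\rangle/H$. The sum starts at $SU$ and stays nonnegative, so

$$
\frac{\alpha}{H}\sum_{t=0}^{T-1}\mathbb E\langle d_0,v_t\rangle\le SU .
$$

The claim follows from $w\le v_t$. ∎

**Lemma B.2.** $\ \mathbb E\zeta\le\alpha\sqrt T$.

*Proof.* Let $D_t=(\gamma Pw_t-q_t)_+$, a vector indexed by $\mathcal S\times\mathcal U$. Then $D_0=0$. Since $w_{t+1}\le w_t$, no entry other than $(s_t,u_t)$ can increase in round $t$. At that entry, using also $v_t\ge w_t$,

$$
\gamma Pw_{t+1}-q_{t+1}\le(1-\alpha)(\gamma Pw_t-q_t)+\alpha\xi_t\le D_t+\alpha\xi_t,
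$$

where $\xi_t=\gamma\big(Pw_t(s_t,u_t)-w_t(s'_t)\big)$. Hence $D_{t+1}^2\le(D_t+\alpha\xi_t)^2$ at that entry.

Given the earlier rounds and $s_t$, the variable $\xi_t$ has mean zero, and its variance is at most $1/4$ because $0\le w_t\le 1$. Therefore

$$
X_t=\|D_t\|_2^2+(T-t)\alpha^2/4
$$

is a nonnegative supermartingale. It starts at $X_0=c^2$, where $c=\alpha\sqrt T/2$.

For any $s$, choose $t\le T$ with $w(s)=v_t(s)$. Then for every $u$,

$$
\gamma Pw(s,u)-w(s)\le\gamma Pw_t(s,u)-q_t(s,u)\le\sqrt{X_t}.
$$

Thus $\zeta^2\le\max_tX_t$, and Ville's inequality (Lemma D.1) gives

$$
\mathbb E\zeta\le\int_0^\infty\min(1,c^2/y^2)\,dy=2c. \qquad ∎
$$

The third lemma is deterministic, so it applies to policies that depend on the data.

**Lemma B.3.** *Let $w:\mathcal S\to[0,1]$ and $\zeta,\tau\ge0$. Let $\pi,\pi'$ be joint policies such that $\gamma P^{\pi'}w\le w+\zeta$, and such that $\mathrm{TV}(\pi(s),\pi'(s))\le\tau$ whenever $w(s)<1/2$. Then*

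$$
|J(\pi)-J(\pi')|\le4H\langle d_0,w\rangle+H^2(4\zeta+2\tau).
$$

*Proof.* Let $\Delta=|V^\pi-V^{\pi'}|$, and let $M$ be the maximum of $\Delta-4Hw$, attained at $s$. It suffices to show $M\le H^2(4\zeta+2\tau)$.

If $w(s)\ge1/2$, then $M\le0$ because $\Delta\le2H$. Otherwise, the Bellman equations give

$$
V^\pi(s)-V^{\pi'}(s)=\big\langle\pi(s)-\pi'(s),\,Q^\pi(s,\cdot)\big\rangle+\gamma P^{\pi'}(V^\pi-V^{\pi'})(s).
$$

Since $|Q^\pi|\le H$ and $\Delta\le M+4Hw$,

$$
\Delta(s)\le2H\tau+\gamma M+4H\gamma P^{\pi'}w(s)\le2H\tau+\gamma M+4Hw(s)+4H\zeta .
$$

Subtracting $4Hw(s)$ yields $(1-\gamma)M\le H(4\zeta+2\tau)$. ∎

**Proof of Theorem 3.1.** The query and trajectory counts are immediate from the algorithm. By Lemmas B.1 and B.2 and the choice of $T$ and $\alpha$,

$$
\mathbb E\langle d_0,w\rangle\le Hx,\qquad\mathbb E\zeta\le x. \tag{3}
$$

Call a state *known* if it occurs at least $m$ times among $s_0,\dots,s_{T-1}$.

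*Every state with $w(s)<1/2$ is known.* An update lowers an entry by at most $\alpha$. Moreover, $L\le S+A_{\max}\le2SU$ and $x\le 1/12$. So at a state that is not known,

$$
1-w(s)\le\alpha(m-1)\le\frac{x^3}{SU}\cdot\frac{L}{8x^2}\le\frac x4\le\frac12 .
$$

*The clones are accurate at known states.* Let $\tau$ be the largest of $\mathrm{TV}(\widehat\mu(s),\mu^E(s))$ and $\mathrm{TV}(\widehat\nu(s),\nu^E(s))$ over known $s$, with $\tau=0$ if no state is known. The experts' answers never affect the trajectories. Conditionally on all trajectories, each expert's answers at a known state are therefore $m$ independent draws from its policy.

Now $\tau$ is a maximum of at most $S2^{A_{\max}+1}=e^L$ variables of the form $\widehat\mu(C\mid s)-\mu^E(C\mid s)$ or $\widehat\nu(C\mid s)-\nu^E(C\mid s)$, where $C$ is a set of actions. Each is an average of $m$ independent centered indicators. Jensen's inequality and Hoeffding's lemma (Lemma D.2) give $e^{\lambda\mathbb E\tau}\le e^{L+\lambda^2/(8m)}$ for $\lambda>0$. With $\lambda=\sqrt{8mL}$,

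$$
\mathbb E\tau\le\sqrt{L/(2m)}\le2x .
$$

*The Nash gap is small.* Let $\mu^\star$ and $\nu^\star$ be best responses to $\widehat\nu$ and $\widehat\mu$. The experts form an equilibrium, so $J(\mu^\star,\nu^E)\le J(\mu^E,\nu^\star)$. Hence

$$
\operatorname{Nash-Gap}(\widehat\mu,\widehat\nu)\le\big[J(\mu^\star,\widehat\nu)-J(\mu^\star,\nu^E)\big]+\big[J(\mu^E,\nu^\star)-J(\widehat\mu,\nu^\star)\big]. \tag{4}
$$

In each bracket the two pairs share one policy, so they are within total variation $\tau$ at every known state. By the definition of $\zeta$, the inequality $\gamma P^{\pi'}w\le w+\zeta$ holds for every $\pi'$. Lemma B.3 therefore applies to both brackets. Together with (3), it gives

$$
\mathbb E\big[\operatorname{Nash-Gap}(\widehat\mu,\widehat\nu)\big]\le2\big(4H^2x+4H^2x+4H^2x\big)=\varepsilon. \qquad ∎
$$

## C Extension to $n$-player general-sum games

Freihaut et al. (2025a) also sketch an $n$-player bound that is polynomial in $n$ and of order $\varepsilon^{-8}$. The lemmas above recover this too.

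Let player $i$ have an action set $\mathcal A_i$ of size at most $A_{\max}$, rewards in $[-1,1]$ and value $J_i$. The Nash gap of a product policy $\pi$ is $\sum_i\big(\max_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)\big)$. The expert $\pi^E$ is a product policy with gap zero.

**Corollary C.1.** *For $0<\varepsilon\le1$, an expected Nash gap of at most $\varepsilon$ can be achieved with an expected number of queries and expected running time $\mathrm{poly}(n,S,A_{\max},H)\,\varepsilon^{-4}$.*

*Proof.* Define $T,\alpha,m$ as in Theorem 3.1, now with $x=\varepsilon/(24n^2H^2)$, $U=A_{\max}$ and $L=\log(nS2^{A_{\max}})$.

For each $i$, run the loop of Algorithm 1 with a new table over $\mathcal S\times\mathcal A_i$, while the other players follow their experts. This is a Markov decision process, and simulating one transition costs $n-1$ queries. The $n$ runs share their sample counts. On the first $m$ samples of a state, query all $n$ experts afresh. Form $\widehat\pi$ from these fresh answers only, so that the answers used for cloning do not affect the trajectories.

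Run $i$ yields $w^{(i)}$ and $\zeta^{(i)}$ satisfying (3). Since $L\le3nSU$, we still have $\alpha(m-1)\le1/2$, so every state with $w^{(i)}(s)<1/2$ is known. As before, the largest error $\tau$ of any player's clone at a known state satisfies $\mathbb E\tau\le2x$.

For every $\pi_i'$, the equilibrium property gives

$$
J_i(\pi_i',\widehat\pi_{-i})-J_i(\widehat\pi)\le\big[J_i(\pi_i',\widehat\pi_{-i})-J_i(\pi_i',\pi^E_{-i})\big]+\big[J_i(\pi^E)-J_i(\widehat\pi)\big].
$$

Each bracket contains a joint policy $\pi'$ in which all players other than $i$ follow their experts, and this policy satisfies $\gamma P^{\pi'}w^{(i)}\le w^{(i)}+\zeta^{(i)}$. The other policy in the bracket is within total variation $n\tau$ of $\pi'$ at known states. By Lemma B.3, each bracket is at most $4H\langle d_0,w^{(i)}\rangle+H^2(4\zeta^{(i)}+2n\tau)$, whose mean is at most $12nH^2x$. Summing the $2n$ brackets gives $24n^2H^2x=\varepsilon$.

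The $n$ runs take $nTH$ transitions in expectation, which gives the stated cost. ∎

## D Useful Results

**Lemma D.1 (Ville, 1939).** *If $X_0,\dots,X_T$ is a nonnegative supermartingale, then $\mathbb P(\max_tX_t\ge z)\le\mathbb E[X_0]/z$ for every $z>0$.*

This is Markov's inequality for the process stopped when it first reaches or exceeds $z$.

**Lemma D.2 (Hoeffding, 1963).** *If $Y$ is the average of $m$ independent random variables with values in $[0,1]$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/(8m)}$ for every real $\lambda$.*
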